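\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\Hc}{\mathcal H}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\mix}{\mathrm{mix}}

\begin{document}

\title{Second-Order Optimal Auditing of Quantile Forecasts\\
and the Price of Conditional Validity}
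\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tree mixture of bets on residual signs is known to gather evidence against a conditional quantile forecast at the optimal exponential rate. We determine the next term, including its constant. The null is the unrestricted quantile null, with point masses allowed. Under the alternative, the residual law belongs to a regular one-parameter family whose parameter is an $s$-H\"older function of $d$ covariates, $0<s<1$. Optimal log evidence then falls behind an oracle by a multiple of $n^{d/(2s+d)}$, and the same constant gives the second term of the mean alarm time. There is one constant for audits that remain valid under dependent sampling and another for audits that need only be valid under iid sampling. We attain both almost surely, without knowing the smoothness or the covariate density. No valid evidence sequence or stopping rule improves on them outside a meagre set of alternatives. The iid constant is strictly smaller whenever the observations carry more Fisher information than the violated tail indicator. Thus protection against dependence, which is free at first order, has a price at second order. So does discarding residual magnitudes.
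\end{abstract}

\noindent\textbf{MSC2020:}
Primary 62L10; secondary 62G10, 62B10.\\
\textbf{Keywords:}
Conditional calibration; e-process; expected stopping time; quantile regression; second-order optimality; wiretap channel.

\section{Introduction}

A quantile forecast can be audited by betting on the signs of its residuals. The accumulated capital measures the evidence against the forecast and may be inspected at any time. \citet[Theorem~8]{ullah} proved that a mixture of such bets over refining covariate trees satisfies $n^{-1}\log V_n\to I$ almost surely, where $I$ is the conditional sign information. That theorem assumes iid data with uniformly positive sign probabilities. It includes a converse: no sign-based evidence has a larger rate, even if it is only required to be valid for iid nulls. Since the tree mixture is also valid for dependent data, this additional protection costs nothing at first order.

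An oracle that knows the alternative has the same rate $I$, so the rate does not measure the cost of learning where the forecast fails. For $s$-H\"older alternatives in dimension $d$, put
\[
\gamma=\frac{d}{2s+d}.
\]
Theorem~7 and Proposition~9 of \citet{ullah} together bound the expected cost by a multiple of $n^\gamma(\log n)^{1-\gamma}$, with no corresponding lower bound. We show that the optimal cost is $\Delta n^\gamma$ and identify $\Delta$. It depends on which nulls the audit must withstand:
\[
\Delta_\cond=\int_S\eta\,\kappa(1)\,(H^2f\I)^\gamma\,dx,
\qquad
\Delta_\iid=\int_S\kappa(\eta)\,(H^2f\I)^\gamma\,dx.
\]
Here $S$ is the set on which the forecast is wrong, $H$ is the H\"older constant, and $f$ is the covariate density. The function $\I$ is the local Fisher information of an observation, and $\eta$ is the fraction of it carried by the violated tail indicator. The function $\kappa$ is determined by $s$ and $d$ through a Gaussian variational problem.

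Theorem~\ref{thm:attain} attains these constants, almost surely and in the mean alarm time, and Theorem~\ref{thm:converse} gives the matching converse. Theorem~\ref{thm:gap} shows that $\kappa(\eta)<\eta\kappa(1)$ when $\eta<1$. The reason for the gap is that a conditionally valid audit must set each stake from earlier observations. Under an iid null, most of the information in the residual magnitudes of the whole sample can be used before any sign is bet on. Theorem~\ref{thm:local} shows how to do this with exact finite-sample validity.

\paragraph{Related work.}

The closest result is the theorem of \citet{ullah}, whose null, betting factors, and information projection we use. \citet{antonov} give finite-time guarantees for quantile audits based on a feature dictionary, and \citet{clerico} shows that predictable products of affine bets form a complete class for conditional constraints. For general iid nulls, optimal growth rates and stopping times are studied by \citet{ram}, \citet{agrawal}, and \citet{degenne}. Our converse tests a mixture of alternatives against a mixture of nulls, as in \citet{grunwald}. \citet{ramdas} showed that e-processes can outperform supermartingales when testing exchangeability. In exponential families, \citet{hao} compare sequential and nonsequential e-variables at logarithmic order, and second-order expansions of mean sample size go back at least to \citet{pollak}.

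The cost of learning is related to redundancy in universal coding. Its parametric form is due to \citet{clarke}. For nonparametric classes, orders of magnitude are given by \citet{yang}, \citet{bilodeau}, and \citet{mourtada}, while \citet{xu} obtain sharp predictive risks on ellipsoids. Our passage from a homogeneous constant to an integral over the design follows the pattern of Zador's quantization theorem \citep{zador}. Generic lower bounds in function spaces appear in \citet{fraysse}. The difference of mutual informations that defines $\kappa$ is the secrecy capacity of a degraded wiretap channel \citep{wyner}.

\paragraph{Contribution.}

We obtain the exact second-order terms for evidence and alarm times under both notions of validity, and prove that they differ. The second-order statements require smoothness and a working family for the alternative, but neither ties nor positivity of all three sign probabilities. Validity never depends on the working family, and both audits retain the first-order guarantee of the tree mixture. Corollary~\ref{cor:free} gives a second-order bound that needs no working family. We characterize $\kappa$ but do not evaluate it in closed form.

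\section{The target and two sampling models}

Fix $0<\tau<1$. At time $t$ we observe a covariate $X_t\in[0,1]^d$ and then a real variable $O_t$. The main choices for $O_t$ are the residual $Y_t-q_t$ of a forecast $q_t$ and the sign of that residual. Let $\G_t$ be generated by $X_t$ and the earlier pairs. The quantile null is
\begin{equation}\label{eq:null}
\Pp(O_t<0\mid\G_t)\leq\tau,\qquad
\Pp(O_t>0\mid\G_t)\leq1-\tau\qquad\text{a.s., for all }t.
\end{equation}
Write $\N_\cond$ for all laws satisfying \eqref{eq:null}, and $\N_\iid$ for those under which the pairs are also iid. The symbol $\star$ stands for either label. An \emph{evidence sequence} consists of nonnegative functions $E_n$ of the first $n$ pairs. It is valid for $\N_\star$ if $\E_PE_n\leq1$ for all $n$ and $P\in\N_\star$. A family of stopping times $(T_\alpha)_{0<\alpha<1}$ is valid for $\N_\star$ if $P(T_\alpha<\infty)\leq\alpha$ for all $\alpha$ and $P\in\N_\star$.

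For a \emph{stake} $m\in(0,1)$, define the \emph{hit} $\xi$ to be $\ind\{o<0\}$ if $m\geq\tau$ and $\ind\{o\leq0\}$ otherwise. Put
\begin{equation}\label{eq:factor}
e_m(o)=\Big(\frac m\tau\Big)^{\xi}\Big(\frac{1-m}{1-\tau}\Big)^{1-\xi}
=1+\frac{(m-\tau)(\xi-\tau)}{\tau(1-\tau)}.
\end{equation}
The second expression shows that, under \eqref{eq:null}, any $\G_t$-measurable stake gives a factor with conditional mean at most one.

\paragraph{The working family.}

Let $(F_v)_{v\in\V}$ be distribution functions indexed by an open interval, with densities $\varphi_v$ relative to a $\sigma$-finite measure. We assume that $\varphi_v(o)$ is positive and twice continuously differentiable in $v$ for every real $o$. For a discrete family, put $\varphi_v=1$ off the common support. Each $v_0$ is assumed to have a neighborhood $\V_0$ such that
\[
G=\sup_{v\in\V_0}\{|\partial_v\log\varphi_v|+|\partial_v^2\log\varphi_v|\}
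\quad\text{satisfies}\quad \E_{v_0}e^{cG}<\infty\text{ for some }c>0.
\]
Because $\varphi_v\leq\varphi_{v_0}e^{|v-v_0|G}$, this condition holds locally uniformly and permits differentiation under the integral. Hence $F_v(0-)$ and $F_v(0)$ are twice continuously differentiable, and the Fisher information $\I(v)$ is continuous.

Let $m(v)$ be the point of $[F_v(0-),F_v(0)]$ nearest to $\tau$. This function is locally Lipschitz, and $F_v$ satisfies the quantile inequalities exactly when $m(v)=\tau$. We assume $0<m(v)<1$, and $m'(v)\neq0$ wherever $m(v)\neq\tau$. At such a point the hit has mean $m(v)$, and its share of the Fisher information is
\[
\eta(v)=\frac{m'(v)^2}{m(v)\{1-m(v)\}\I(v)}\in(0,1].
\]
Define $\varphi_v^*=\varphi_v/e_{m(v)}$. If $m(v)\neq\tau$, this density gives the hit probability $\tau$ and preserves the conditional law of $O$ given the hit. If $m(v)=\tau$, it equals $\varphi_v$. In both cases it satisfies the quantile inequalities.

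\paragraph{Alternatives.}

Fix $0<s<1$, $H>0$, and a positive continuous density $f$ on $[0,1]^d$. Write $[u]_s=\sup_{x\neq y}|u(x)-u(y)|/|x-y|^s$, and give
\[
\Hc=\{u:[0,1]^d\to\V:\ [u]_s\leq H\}
\]
the uniform metric. It is open in a complete metric space, so every meagre subset has dense complement. Under $Q_u$ the pairs are iid, $X_t$ has density $f$, and $O_t$ has conditional distribution $F_{u(X_t)}$. The oracle capital and its growth rate are
\[
L_n^u=\prod_{t=1}^ne_{m(u(X_t))}(O_t),\qquad
I(u)=\int\kl\{m(u(x))\Vert\tau\}f(x)\,dx,
\]
where $\kl$ is the Bernoulli divergence. The increments of $\log L_n^u$ are iid and bounded, and their mean $I(u)$ is the rate in \citet{ullah}. It is positive exactly when $S(u)=\{x:m(u(x))\neq\tau\}$ is nonempty.

Throughout, $K$ denotes a finite constant that may change between occurrences. Events indexed by $n$ hold \emph{with overwhelming probability} if they fail with probability $O(n^{-p})$ for every $p$.

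\section{A Gaussian experiment and its information}

Let $\Theta$ be the compact set of functions on $[0,1]^d$ with $[\theta]_s\leq1$ and $|\theta|\leq1+\sqrt d$. Let $\Theta_0$ consist of its nonnegative members that vanish on the boundary. A \emph{dictionary} $\nu$ is a finitely supported probability on bounded measurable functions. Suppose that we observe $\sqrt w\,\theta+\mathbb W$, where $\mathbb W$ is white noise on the cube. The divergence of its law from the corresponding $\nu$-mixture is
\begin{equation}\label{eq:D}
D_w(\theta,\nu)=-\E\log\sum_\vartheta\nu(\vartheta)
\exp\Big\{\sqrt w\,\mathbb W(\vartheta-\theta)-\frac w2\|\vartheta-\theta\|_2^2\Big\}.
\end{equation}
Its average $\Gamma(\nu;w)=\sum_\theta\nu(\theta)D_w(\theta,\nu)$ is the mutual information between signal and observation. We also write $\Gamma(\theta;w)$ when $\theta$ is random with law $\nu$. For $0<\eta\leq1$, define
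\begin{equation}\label{eq:kappa}
\kappa(\eta)=\sup_{w>0}\ \sup_{\nu\text{ on }\Theta_0}
\frac{\Gamma(\nu;w)-\Gamma(\nu;(1-\eta)w)}{w^\gamma}.
\end{equation}
As a supremum of continuous functions, $\kappa$ is lower semicontinuous. To treat the two sampling models together, put
\begin{align*}
D^\cond_{w,\eta}&=\eta D_w,& \kappa_\cond(\eta)&=\eta\kappa(1),\\
D^\iid_{w,\eta}&=D_w-D_{(1-\eta)w},& \kappa_\iid(\eta)&=\kappa(\eta),
\end{align*}
and let $C^\star_{w,\eta}(\Theta')$ be the supremum of $\sum_\theta\nu(\theta)D^\star_{w,\eta}(\theta,\nu)$ over dictionaries on $\Theta'$.

We use three standard facts. First, \citet{guo} prove that
\begin{equation}\label{eq:immse}
\Gamma(\nu;w)=\frac12\int_0^w\operatorname{mmse}(t)\,dt,
\end{equation}
where $\operatorname{mmse}(t)$ is the Bayes risk in squared $L^2$ loss at signal strength $t$. Their finite-dimensional identity applies on the span of the atoms. The risk is nonincreasing, so $\Gamma$ is nondecreasing and concave in $w$. It is also Lipschitz in $w$ uniformly over $\nu$ on $\Theta$, which makes $C^\star_{w,\eta}(\Theta)$ and $C^\star_{w,\eta}(\Theta_0)$ continuous in $(w,\eta)$.

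Second, if every atom lies within $\delta$ of one of $k$ fixed functions, conditioning on the index of that function gives
\begin{equation}\label{eq:cover}
\Gamma(\nu;w)\leq\log k+w\delta^2/2.
\end{equation}
Third, for $0<t\leq1$, a uniformly bounded class of functions with $[\theta]_t\leq b$ on a cube of side $l$ has a uniform $\delta$-cover of log cardinality at most
\begin{equation}\label{eq:KT}
K_{t,d}\,l^d(b/\delta)^{d/t}+O(\log(1/\delta))\qquad(\delta\downarrow0);
\end{equation}
see \citet{kt}. These facts give $\Gamma(\nu;w)\leq Kw^\gamma$ for all $w$ and all $\nu$ on $\Theta$: use $\delta=w^{-s/(2s+d)}$ for large $w$ and the Lipschitz bound otherwise. In particular, $0<\kappa(1)<\infty$.

\begin{theorem}[Gaussian limit]\label{thm:gauss}
For $0<\eta\leq1$ and either choice of $\star$,
\[
\lim_{w\to\infty}w^{-\gamma}C^\star_{w,\eta}(\Theta_0)
=\lim_{w\to\infty}w^{-\gamma}C^\star_{w,\eta}(\Theta)=\kappa_\star(\eta).
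\]
\end{theorem}

\begin{proof}
Since $C^\cond_{w,\eta}=\eta C^\iid_{w,1}$, it suffices to treat $\star=\iid$, and we omit the label. Divide the cube into $M^d$ equal cubes and place on each a rescaled member of $\Theta_0$, multiplied by $M^{-s}$. The result belongs to $\Theta_0$, because its values at points $x,y$ in different cubes both lie in $[0,|x-y|^s]$. Choosing the pieces independently gives
\[
C_{M^{2s+d}w,\eta}(\Theta_0)\geq M^dC_{w,\eta}(\Theta_0).
\]
Also, $C_{w,\eta}(\Theta_0)$ is nondecreasing in $w$, since $c\Theta_0\subseteq\Theta_0$ for $0\leq c\leq1$. The first limit therefore exists and equals the supremum in \eqref{eq:kappa}.

For the second limit we need the following inequality, for arbitrarily dependent random functions with finitely many values:
\begin{equation}\label{eq:triangle}
\Gamma(\theta+\zeta;w)^{1/2}\leq\Gamma(\theta;w)^{1/2}+\Gamma(\zeta;w)^{1/2}.
\end{equation}
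For $0<\lambda<1$, the observation is the sum of $\sqrt w\theta+\sqrt\lambda\,\mathbb W_1$ and $\sqrt w\zeta+\sqrt{1-\lambda}\,\mathbb W_2$, with independent noises. Data processing, subadditivity of information over parallel channels, and concavity give
\[
\Gamma(\theta+\zeta;w)\leq\Gamma\Big(\theta;\frac w\lambda\Big)+\Gamma\Big(\zeta;\frac w{1-\lambda}\Big)
\leq\frac{\Gamma(\theta;w)}\lambda+\frac{\Gamma(\zeta;w)}{1-\lambda}.
\]
Optimizing over $\lambda$ proves \eqref{eq:triangle}.

Fix an integer $J$; the constants $K$ below do not depend on it. For $\theta\in\Theta$ and $r_i=2^{-i}/J$, $1\leq i\leq J$, set
\[
g_i(x)=\min_y\{\theta(y)+r_i^{s-1}|x-y|\},\qquad \bar g=\frac1J\sum_{i=1}^Jg_i.
\]
Then $g_i$ is $r_i^{s-1}$-Lipschitz and $0\leq\theta-g_i\leq r_i^s$. Over a distance $t$, the increment of $\theta-g_i$ is thus at most $t^s(r_i/t)^s$ if $r_i\leq t$, and at most $t^s\{1+(t/r_i)^{1-s}\}$ otherwise. Summing two geometric series gives $[\theta-\bar g]_s\leq1+K_s/J$, with $K_s$ depending only on $s$. Put
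\[
\zeta=\frac{\theta-\bar g}{1+K_s/J},\qquad
\theta'(x)=\min\{\zeta(x),\operatorname{dist}(x,\partial[0,1]^d)^s\}.
\]
Then $\theta'\in\Theta_0$, $0\leq\zeta\leq J^{-s}$, and
\[
\theta-\theta'=\bar g+(K_s/J)\zeta+(\zeta-\theta').
\]
The first term has a Lipschitz constant bounded in terms of $J$. The second has H\"older constant at most $K_s/J$. The third has H\"older constant at most two and vanishes outside at most $2dJ^{d-1}$ boundary cubes of side $1/J$. By \eqref{eq:KT} and $s<1$, the differences $\theta-\theta'$ have a $3\delta$-cover of log cardinality at most $KJ^{-1}\delta^{-d/s}$ for all small $\delta$.

Taking $\delta=(Jw)^{-s/(2s+d)}$ in \eqref{eq:cover} gives $\Gamma(\theta-\theta';w)\leq KJ^{\gamma-1}w^\gamma$ for large $w$, uniformly over the law of $\theta$. Applying \eqref{eq:triangle} in both directions, we obtain
\[
|\Gamma(\theta;w')-\Gamma(\theta';w')|\leq KJ^{(\gamma-1)/2}w^\gamma
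\qquad(0\leq w'\leq w).
\]
Use this at $w'=w$ and $w'=(1-\eta)w$, and let $w\to\infty$ and then $J\to\infty$. This bounds the second upper limit by $\kappa(\eta)$. The reverse inequality follows from $\Theta_0\subseteq\Theta$.
\end{proof}

\begin{theorem}[Strict separation of the constants]\label{thm:gap}
For $0<\eta<1$,
\[
\{1-(1-\eta)^\gamma\}\kappa(1)\leq\kappa(\eta)<\eta\kappa(1).
\]
\end{theorem}

\begin{proof}
The first inequality follows by inserting $\Gamma(\nu;(1-\eta)w)\leq\kappa(1)(1-\eta)^\gamma w^\gamma$ in \eqref{eq:kappa}. In particular, $\kappa(\eta)>0$. Fix $\lambda$ so large that $d^s\lambda^{-2s}<\kappa(\eta)$.

By Theorem~\ref{thm:gauss}, there are dictionaries on $\Theta_0$ for which the ratio in \eqref{eq:kappa} tends to $\kappa(\eta)$ as $w\to\infty$. Let $\mathsf Y_1,\mathsf Y_2$ be observations with independent noises and strengths $\eta w$ and $(1-\eta)w$. Together they are equivalent to one observation of strength $w$. The numerator in \eqref{eq:kappa} is therefore the information between $\theta$ and $\mathsf Y_1$ given $\mathsf Y_2$.

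Project onto the step functions on $k^d$ equal cubes, where $k=\lceil\lambda w^{1/(2s+d)}\rceil$. Split the Bayes risk based on $\mathsf Y_2$ into its part $R_1$ in this subspace and its orthogonal part $R_2$. Smoothness gives $R_2\leq d^sk^{-2s}$. Conditionally on $\mathsf Y_2$, apply the Gaussian maximum-entropy bound in the subspace and \eqref{eq:immse} in its complement. Jensen's inequality then gives the first bound below, and \eqref{eq:immse} gives the second:
\begin{align*}
\Gamma(\nu;w)-\Gamma(\nu;(1-\eta)w)&\leq\frac{k^d}2\log\Big(1+\frac{\eta wR_1}{k^d}\Big)+\frac{\eta wR_2}2,\\
\Gamma(\nu;(1-\eta)w)&\geq\frac{(1-\eta)w}2(R_1+R_2).
\end{align*}
The numbers $\eta w^{1-\gamma}R_i/2$ are bounded, so they converge along a subsequence to limits $x_i$. Since $\Gamma(\nu;w)\leq\kappa(1)w^\gamma$,
\[
\kappa(\eta)\leq\frac{\lambda^d}2\log\Big(1+\frac{2x_1}{\lambda^d}\Big)+x_2,
\qquad
\kappa(\eta)+\frac{1-\eta}\eta(x_1+x_2)\leq\kappa(1).
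\]
The choice of $\lambda$ gives $x_2<\kappa(\eta)$, so $x_1>0$. The first inequality now implies $\kappa(\eta)<x_1+x_2$, and the second yields $\kappa(\eta)/\eta<\kappa(1)$.
\end{proof}

The audits require bounds for individual functions rather than averages. The next lemma adapts the optimality conditions for channel capacity \citep{gallager}. Call a dictionary \emph{rational} if its weights are rational and its atoms are rational-valued step functions on a grid of equal cubes.

\begin{lemma}[Dictionaries]\label{lem:dict}
For each $w>0$, $0<\eta\leq1$, and $\star$, there are
\begin{enumerate}
\item[(a)] a rational dictionary $\nu$ with $\max_{\theta\in\Theta}D^\star_{w,\eta}(\theta,\nu)<C^\star_{w,\eta}(\Theta)+1$;
\item[(b)] a dictionary $\nu$ on $\Theta_0$ with $D^\star_{w,\eta}(\theta,\nu)>C^\star_{w,\eta}(\Theta_0)-1$ at every atom $\theta$.
\end{enumerate}
Each inequality persists in a neighborhood of $(w,\eta)$.
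\end{lemma}

\begin{proof}
For $\nu_t=(1-t)\nu+t\delta_\theta$, the difference $\sum_\vartheta\nu_t(\vartheta)D_w(\vartheta,\nu)-\Gamma(\nu_t;w)$ is the divergence between the two mixtures. The chi-square bound shows that it is $O(t^2)$. Thus $\Gamma(\nu_t;w)$ has right derivative $D_w(\theta,\nu)-\Gamma(\nu;w)$ at zero. If $\nu$ maximizes $\sum_\theta\nu(\theta)D^\star_{w,\eta}(\theta,\nu)$ on a finite set, it follows that $D^\star_{w,\eta}(\cdot,\nu)$ is at most the maximum value on that set. Equality then holds at every atom. A suitable finite subset of $\Theta_0$ gives (b).

For (a), use a fine net of $\Theta$. In \eqref{eq:D}, the term $\mathbb W(\theta)$ is common to all summands and has mean zero. Hence $|D_w(\theta,\nu)-D_w(\theta',\nu)|\leq Kw\|\theta-\theta'\|_2$, uniformly over $\nu$ on $\Theta$, and the bound extends from the net to $\Theta$. Formula \eqref{eq:D} is jointly continuous in $w$, $\theta$, the atoms, and their positive weights. Since $\Theta$ is compact, this permits rational approximation and proves the last assertion.
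\end{proof}

\section{Local audits and their cost}\label{sec:local}

Consider $r$ pairs $(X_t,O_t)$ and a dictionary $\nu$. Each atom $\vartheta$ specifies a candidate parameter function $u_\vartheta$. Suppose that all stakes $m(u_\vartheta(x))$ lie strictly on the same side of $\tau$, so that all candidates use the same hits $\xi_t$. Write $m_{\vartheta,t}$, $\varphi_{\vartheta,t}$, $\varphi^*_{\vartheta,t}$, and $e_{\vartheta,t}$ for the stake, the two densities, and the factor at parameter $u_\vartheta(X_t)$ and observation $O_t$. The first local audit bets the posterior predictive hit probability:
\begin{equation}\label{eq:Ucond}
U^\cond=\prod_{t\leq r}e_{\widehat m_t}(O_t),\qquad
\widehat m_t=\frac{\sum_\vartheta\nu(\vartheta)m_{\vartheta,t}\prod_{l<t}\varphi_{\vartheta,l}}
{\sum_\vartheta\nu(\vartheta)\prod_{l<t}\varphi_{\vartheta,l}}.
\end{equation}

The second uses a set $\A\subseteq\{1,\ldots,r\}$ to reweight the candidates, and then bets on all $r$ hits:
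\begin{equation}\label{eq:UA}
U(\A)=\frac{\sum_\vartheta\nu(\vartheta)\prod_{t\in\A}\varphi^*_{\vartheta,t}\prod_{t\leq r}e_{\vartheta,t}}
{\sum_\vartheta\nu(\vartheta)\prod_{t\in\A}\varphi^*_{\vartheta,t}}.
\end{equation}
The full index set gives the ratio of mixtures
\[
U^\mix=\frac{\sum_\vartheta\nu(\vartheta)\prod_{t\leq r}\varphi_{\vartheta,t}}
{\sum_\vartheta\nu(\vartheta)\prod_{t\leq r}\varphi^*_{\vartheta,t}},
\]
which we use only in the converse. To obtain valid evidence we omit a small fraction of the indices. Suppose that the candidates are constant on the cells of a finite partition, and fix $p_1\in(0,1)$ and $p_0=1-p_1$. If cell $C$ contains $r_C$ covariates, define the quotas
\[
k_{C,i}=\lfloor(p_ir_C-r^{2/3})_+\rfloor,\qquad i\in\{0,1\}.
\]
For each $(C,i)$, put in $\A$ the first $k_{C,i}$ indices with $X_t\in C$ and $\xi_t=i$, or all such indices if there are fewer. Set
\begin{equation}\label{eq:Uiid}
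U^\iid=U(\A)\,\ind\{\text{every quota is met}\}.
\end{equation}

\begin{theorem}[Finite-sample validity]\label{thm:local}
Under $\N_\cond$, $U^\cond$ is a nonnegative supermartingale in $r$ starting at one. Under $\N_\iid$, $\E U^\iid\leq1$ for each $r$.
\end{theorem}

\begin{proof}
The stakes in \eqref{eq:Ucond} are $\G_t$-measurable, which proves the first claim. For the second, condition on the cell containing each covariate. The quotas are now fixed. The observations are independent, and those in cell $C$ have a common law $P_C$ satisfying the quantile inequalities.

Generate these observations in two steps, in the manner of the reward-stack model for bandits \citep{lattimore}. First draw all the hits. Independently, for each $(C,i)$, draw an infinite iid list from $P_C(\,\cdot\mid\xi=i)$, using an arbitrary law if the conditioning event is null. Give the $j$th observation in $C$ with hit $i$ the $j$th entry of that list.

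Compute the normalized candidate weights in \eqref{eq:UA} from the first $k_{C,i}$ entries of each list, whether or not all these entries are observed. Call the weights $\widetilde\nu$. They are independent of the hits, and they are the weights actually used whenever the quotas are met. Therefore
\[
U^\iid\leq\sum_\vartheta\widetilde\nu(\vartheta)\prod_{t\leq r}e_{\vartheta,t}.
\]
Each product is a function of the hits alone and has mean at most one by \eqref{eq:factor}. Independence completes the proof.
\end{proof}

The quotas prevent the observed number of hits from influencing the weights. They discard too few observations to affect the limiting cost.

\begin{lemma}[Local cost]\label{lem:lan}
Consider iid samples of size $r\to\infty$ whose covariate densities tend uniformly to one. Let the true parameter function be $u=g+\epsilon\theta_r$ and the candidates be $u_\vartheta=g+\epsilon\vartheta$, where $\nu$ is fixed and $g,\epsilon$ may depend on $r$. Suppose that $\theta_r\to\theta$ in $\Theta$, that $g$ tends uniformly to a constant $v$ with $m(v)\neq\tau$, and that $r\epsilon^2\I(v)\to w\in(0,\infty)$. Then
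\[
\E\log\frac{L^u_r}{U^\cond}\to D^\cond_{w,\eta(v)}(\theta,\nu),\qquad
\E\log\frac{L^u_r}{U^\mix}\to D^\iid_{w,\eta(v)}(\theta,\nu),
\]
and both logarithms are eventually bounded in each $L^p$, $p<\infty$. If $g$ is constant, $\nu$ is rational, and $p_1=m(g)$, then $U(\A)$ may replace $U^\mix$, and some quota fails with probability $O(\exp(-r^{1/3}))$.
\end{lemma}

\begin{proof}
We begin with a one-observation expansion. Let $v'$ be near $v$, let $\lambda$ be a probability on $[-K\epsilon,K\epsilon]$ with mean $\bar h$, and put $y=\log\int(\varphi_{v'+h}/\varphi_{v'})\lambda(dh)$. We have $|y|\leq K\epsilon G$. Taylor's formula and the moment condition give, in every $L^p(F_{v'})$,
\[
e^y=1+\bar h\,\partial_v\log\varphi_{v'}+O(\epsilon^2),\qquad
e^y=1+y+y^2/2+O(\epsilon^3).
\]
Since $\E e^y=1$, it follows uniformly in $v'$ and $\lambda$ that
\begin{equation}\label{eq:expand}
\|y-\bar h\,\partial_v\log\varphi_{v'}\|_p=O(\epsilon^2),\qquad
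\E y=-\tfrac12\bar h^2\I(v')+O(\epsilon^3).
\end{equation}
The same argument applies to the law of the hit, which has information $\eta\I$. It also applies to the two conditional laws given the hit, whose informations average to $(1-\eta)\I$. Ratios of these conditional densities are exactly ratios of the densities $\varphi^*$.

Apply \eqref{eq:expand} with point masses to the finite vector
\[
\ell_\vartheta=\sum_{t\leq r}\log\{\varphi_{\vartheta,t}/\varphi_{u(X_t)}(O_t)\}.
\]
Its means tend to $-w\|\vartheta-\theta\|_2^2/2$ and its covariances to $w\langle\vartheta-\theta,\vartheta'-\theta\rangle$. The summands have $L^p$ norms $O(\epsilon)$. Lyapunov's theorem gives a Gaussian limit, and the Marcinkiewicz--Zygmund inequality bounds every moment. The function $\Psi(\ell)=-\log\sum_\vartheta\nu(\vartheta)e^{\ell_\vartheta}$ is 1-Lipschitz in the maximum norm, so $\E\Psi(\ell)\to D_w(\theta,\nu)$. For the vector $\ell^*$ formed with $\varphi^*$, the same reasoning gives $\E\Psi(\ell^*)\to D_{(1-\eta(v))w}(\theta,\nu)$. The claims for $U^\mix$ follow from
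\[
\log(L^u_r/U^\mix)=\Psi(\ell)-\Psi(\ell^*).
\]

For $U^\cond$, let $\widehat\varphi_t$ be the posterior predictive density. Apply \eqref{eq:expand} to the hit and to the full observation, taking $\lambda$ to be the posterior law of $u_\vartheta(X_t)-u(X_t)$. Uniformly in the past,
\[
\E\Big[\log\frac{e_{m(u(X_t))}(O_t)}{e_{\widehat m_t}(O_t)}\Bigm|\G_t\Big]
=\eta(v)\,\E\Big[\log\frac{\varphi_{u(X_t)}(O_t)}{\widehat\varphi_t(O_t)}\Bigm|\G_t\Big]+o(\epsilon^2).
\]
The logarithms on the right sum to $\Psi(\ell)$, which gives the limiting mean. Those on the left are bounded by $K\epsilon$ and have conditional means $O(\epsilon^2)$. Azuma's inequality bounds the moments of their sum.

Finally, suppose that $g$ is constant. Given the covariates, the number of indices in $C$ with hit $i$ has mean $p_ir_C+O(\sqrt r)$. Hoeffding's inequality gives the stated failure probability. When all quotas are met, $r-|\A|=O(r^{2/3})$. Moreover,
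\[
\Big|\log\frac{U(\A)}{U^\mix}\Big|\leq2\max_\vartheta
\Big|\sum_{t\notin\A}\log\frac{\varphi^*_{\vartheta,t}}{\varphi^*_{u(X_t)}(O_t)}\Big|.
\]
Given all covariates and hits, $\A$ is fixed and these summands are independent, with means $O(\epsilon^2)$ and $L^p$ norms $O(\epsilon)$. The conditional $L^p$ norm of the right side is thus $O(\epsilon\sqrt{r-|\A|})$. This is always bounded, and it tends to zero when the quotas are met. Hence the left side tends to zero in $L^p$.
\end{proof}

\section{Multiscale auditing at second order}

A \emph{plan} divides $[0,1]^d$ into finitely many equal cubes, declares some of them active, and assigns a dictionary to each active cube. Write $\nu_x$ for the dictionary at $x$. The plan is rational if all its dictionaries are. Independently of the plan, divide $[0,1]^d$ into $M^d$ equal cubes, called \emph{leaves}. A leaf $B$ is active if its center $x_B$ lies in an active cube, and it then uses the dictionary $\nu_{x_B}$. We rescale each leaf to the unit cube and apply Section~\ref{sec:local} to the observations that fall in it. Let $L_B$ be the part of the oracle capital earned on $B$.

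\begin{proposition}[Adding the local costs]\label{prop:sum}
Fix $u_0\in\Hc$ and a plan whose active cubes have closures in $S(u_0)$. Consider sample sizes $n\to\infty$ with $M^d\asymp n^\gamma$ and $n\epsilon^2/M^d\to c\in(0,\infty)$. On each active leaf, let the true parameter be $g+\epsilon\theta_B$ with $\theta_B\in\Theta$, and let the candidates be $g+\epsilon\vartheta$, where $\sup|g-u_0|\to0$. Put $w_x=cf(x)\I(u_0(x))$ and $\eta_x=\eta(u_0(x))$. With overwhelming probability, uniformly in the functions $\theta_B$,
\begin{equation}\label{eq:sum}
\Big|\sum_{B\ \mathrm{active}}\Big\{\log\frac{L_B}{U_B}
-D^\star_{w_{x_B},\eta_{x_B}}(\theta_B,\nu_{x_B})\Big\}\Big|\leq M^d.
\end{equation}
Here $U_B$ is $U^\cond$ if $\star=\cond$ and $U^\mix$ if $\star=\iid$. In the latter case it may also be $U^\iid$, provided that the plan is rational, $g$ is constant on each leaf, and $p_1=m(g)$.
\end{proposition}

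\begin{proof}
The expected leaf counts are uniformly of order $n^{1-\gamma}$. By Chernoff's bound, with overwhelming probability every count is within a factor $1\pm1/\log n$ of its mean. Condition on such counts. The samples in different leaves are then independent.

Any sequence of active leaves has a subsequence along which $x_B$ and $\theta_B$ converge and the dictionary is constant. Lemma~\ref{lem:lan} applies to this subsequence. It follows that the terms in braces have means tending uniformly to zero and, for each $p$, uniformly bounded $L^p$ norms for large $n$. Their centered sum has $L^p$ norm $O(M^{d/2})$, and Markov's inequality proves \eqref{eq:sum}. For $U^\iid$, apply this argument to $U(\A)$. A union bound shows that the quotas of all leaves are met with overwhelming probability.
\end{proof}

We choose plans in the following way. Given $u_0$, $c$, and $\delta>0$, use Lemma~\ref{lem:dict} to cover the compact set $\{|m(u_0)-\tau|\geq\delta\}$ by open subsets of $S(u_0)$, on each of which a single dictionary satisfies (a) at all $(w_x,\eta_x)$. In a sufficiently fine grid, every closed cube meeting the compact set lies in one of these open sets. Declare those cubes active and assign the corresponding dictionaries. We call the result an \emph{upper plan}. Using (b) instead gives a \emph{lower plan}.

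\subsection{Attaining the second-order term}

Order the leaves so that consecutive leaves share a face. A \emph{baseline} is an integer sequence $z=(z_B)$ whose consecutive entries differ by at most one. Given a rational plan $\sigma$, positive integers $M,N$, and a baseline, put $v=z_B/N$ on leaf $B$. Define its capital $U^\star_{B,n}$ after $n$ observations as follows.

On an active leaf use $U^\star$, with candidates $v+\vartheta/N$ and $p_1=m(v)$. This requires $v$ and all candidate values to lie in $\V$, with stakes strictly on one side of $\tau$. On an inactive leaf use a constant stake, namely the point nearest $\tau$ in
\[
\{m(v'):|v'-v|\leq(1+\sqrt d)/N\}.
\]
This requires all such $v'$ to lie in $\V$. If the relevant requirement fails, set $U^\star_{B,n}=1$.

Enumerate the rational plans, and let $\#\sigma$ be the index of $\sigma$. Let $\omega$ be the probability proportional to $2^{-\#\sigma}M^{-2}N^{-2}(1+|z_1|)^{-2}$, where $z_1$ is the first entry of the baseline. With $V^{\rm tree}$ denoting the tree mixture of \citet{ullah}, which is a nonnegative supermartingale starting at one under \eqref{eq:null}, define
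\begin{gather*}
W^\star_n=\sum_{\sigma,M,N,z}\omega(\sigma,M,N,z_1)\,3^{1-M^d}\prod_BU^\star_{B,n},\\
V^\cond_n=\frac{1+V^{\rm tree}_n+W^\cond_n}3,\qquad
V^\iid_n=\frac12V^\cond_n+\frac12\sum_{l=1}^n\frac{W^\iid_l}{l(l+1)}.
\end{gather*}
Neither process depends on $s$, $H$, or $f$. Both are at least $V_n^{\rm tree}/6$, so they keep its first-order growth guarantee when the working family is wrong. Put
\begin{equation}\label{eq:Delta}
\Delta_\star(u)=\int_{S(u)}\kappa_\star\{\eta(u(x))\}\,\{H^2f(x)\I(u(x))\}^\gamma\,dx.
\end{equation}
Write $T^\star_\alpha=\inf\{n\geq1:V^\star_n\geq1/\alpha\}$ and, when $I(u)>0$, $n_\alpha=\log(1/\alpha)/I(u)$.

\begin{theorem}[Second-order attainment]\label{thm:attain}
Under $\N_\cond$, $V^\cond$ is a nonnegative supermartingale starting at one. Under $\N_\iid$, $V^\iid$ has expectation at most one at every finite stopping time. In particular, $V^\star$ and $(T^\star_\alpha)$ are valid for $\N_\star$. For all $s,H,f$ as above and every $u\in\Hc$,
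\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac{\log L^u_n-\log V^\star_n}{n^\gamma}\leq\Delta_\star(u)
\qquad Q_u\text{-almost surely}.
\end{equation}
If $I(u)>0$, then also
\begin{equation}\label{eq:uppertime}
\limsup_{\alpha\downarrow0}\frac{I(u)\,\E_{Q_u}T^\star_\alpha-\log(1/\alpha)}{n_\alpha^\gamma}\leq\Delta_\star(u).
\end{equation}
\end{theorem}

\begin{proof}
Each product in $W^\cond$ uses one predictable factor per observation, so $V^\cond$ is a supermartingale. Under an iid null, the leaf samples are independent given their sizes, and each is an iid null sample. Theorem~\ref{thm:local} gives $\E W^\iid_l\leq1$. At any stopping time, the sum in $V^\iid$ is bounded by the infinite sum, whose mean is at most one. This proves the validity claims.

Fix $u\in\Hc$ and $\beta>\Delta_\star(u)$. We show that
\begin{equation}\label{eq:tail}
\log(L^u_n/W^\star_n)\leq\beta n^\gamma
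\quad\text{with overwhelming probability}.
\end{equation}
For fixed $\rho,\delta>0$, take
\[
M=\lceil(n/\rho)^{1/(2s+d)}\rceil,\qquad N=\lfloor M^s/H\rfloor,\qquad
z_B=\lfloor Nu(x_B)\rfloor.
\]
Since $NHM^{-s}\leq1$, the sequence $z$ is a baseline, and $\theta_B=Nu-z_B$ belongs to $\Theta$ after rescaling $B$. Also $M^d\sim(n/\rho)^\gamma$ and $n/(N^2M^d)\to\rho H^2$. Choose an upper plan for $u_0=u$, $c=\rho H^2$, and $\delta$. The selected term of $W^\star_n$ has weight $\exp\{-M^d\log3-O(\log n)\}$.

Proposition~\ref{prop:sum}, Lemma~\ref{lem:dict}(a), and convergence of Riemann sums show that, with overwhelming probability,
\[
\sum_{B\text{ active}}\log\frac{L_B}{U^\star_{B,n}}
\leq M^d\Big\{\int_{S(u)}C^\star_{w_x,\eta_x}(\Theta)\,dx+2+o(1)\Big\}.
\]
For large $n$, the inactive leaves lie in $\{|m(u)-\tau|<2\delta\}$. On them, the stake lies between $\tau$ and $m(u(x))$ and is within $K/N$ of the latter. Each one-step log ratio is therefore bounded by $K/N$. It vanishes when $m(u(x))=\tau$, and otherwise its conditional mean is a Bernoulli divergence of size at most $K/N^2$. Here $K$ does not depend on $\rho$ or $\delta$. Put $b_\delta=Q_u\{0<|m(u(X_1))-\tau|<2\delta\}$. By Hoeffding's inequality, the inactive leaves contribute at most $M^d(K\rho b_\delta+1)$ with overwhelming probability. Altogether,
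\[
n^{-\gamma}\log\frac{L^u_n}{W^\star_n}\leq
\rho^{-\gamma}\Big\{\int_{S(u)}C^\star_{w_x,\eta_x}(\Theta)\,dx+5+K\rho b_\delta\Big\}+o(1).
\]
As $\delta\downarrow0$, $b_\delta\to0$. As $\rho\to\infty$, the remaining expression tends to $\Delta_\star(u)$, by Theorem~\ref{thm:gauss} and dominated convergence. Choosing $\rho$ large and then $\delta$ small proves \eqref{eq:tail}. Replacing $W^\star$ by $V^\star$ costs $O(\log n)$, so \eqref{eq:tail} also holds for $V^\star$ and every $\beta>\Delta_\star(u)$. Borel--Cantelli gives \eqref{eq:upper}.

Since $V^\star_n\geq1/6$ and $\log L^u_n\leq Kn$, the same tail bound shows that
\[
\Xi=\sup_{n\geq0}\{\log(L^u_n/V^\star_n)-\beta n^\gamma\}_+
\]
is integrable. For an integer $t\geq1$ and $T=\min(T^\star_\alpha,t)$, we have $V^\star_{T-1}<1/\alpha$. Hence $\log L^u_T\leq\log(1/\alpha)+\beta T^\gamma+\Xi+K$. Wald's identity and Jensen's inequality yield
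\[
I(u)\E T\leq\log(1/\alpha)+\beta(\E T)^\gamma+K.
\]
As $\gamma<1$, this bounds $\E T$ uniformly in $t$. Thus $\E T^\star_\alpha$ is finite and satisfies the same inequality, which implies $\E T^\star_\alpha\leq(1+o(1))n_\alpha$. Substitute this on the right and let $\beta\downarrow\Delta_\star(u)$.
\end{proof}

\subsection{A matching converse}

No positive lower bound on the cost can hold at every alternative, because $L^u$ is itself valid evidence. We first show that each valid procedure pays the full cost at some nearby alternative, for every large sample size. A category argument then gives a statement about fixed alternatives. The competing procedures may know $s$, $H$, $f$, and the working family.

\begin{proposition}[Nearby hard alternatives]\label{prop:hard}
Let $u_0\in\Hc$ be Lipschitz with $[u_0]_s<H$, and let $0<\beta<\Delta_\star(u_0)$. Suppose that $(E_n)$ and $(T_\alpha)$ are valid for $\N_\star$.
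\begin{enumerate}
\item[(a)] There are $u_n\to u_0$ in $\Hc$ with $Q_{u_n}\{\log(L_n^{u_n}/E_n)>\beta n^\gamma\}\to1$.
\item[(b)] There are $u_\alpha\to u_0$ in $\Hc$ as $\alpha\downarrow0$ such that, for all small $\alpha$,
\[
I(u_\alpha)\E_{Q_{u_\alpha}}T_\alpha-\log(1/\alpha)>\beta\{\log(1/\alpha)/I(u_\alpha)\}^\gamma.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\beta'$ strictly between $\beta$ and $\Delta_\star(u_0)$. For $0<H'<H$ and $\rho,\delta>0$, take a lower plan for $u_0$, $c=\rho H'^2$, and $\delta$. Put $M=\lceil(n/\rho)^{1/(2s+d)}\rceil$ and $\epsilon=H'M^{-s}$. Let $\pi$ be the law of the function $u$ that equals $u_0+\epsilon\theta_B$ on each active leaf and $u_0$ elsewhere, where the $\theta_B$ are drawn independently from $\nu_{x_B}$.

As in Theorem~\ref{thm:gauss}, $[u-u_0]_s\leq H'$, and $0\leq u-u_0\leq\epsilon$. Since $u_0$ is Lipschitz, there is $t_0>0$ such that its increments over distances $t\leq t_0$ are at most $(H-H')t^s$. For $t>t_0$ and large $n$, we have $\epsilon\leq(H-[u_0]_s)t^s$. Thus $\pi$ is supported on $\Hc$ for large $n$.

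Let $Q_\pi=\sum_u\pi(u)Q_u$. We construct a comparison law $P$ with the same covariate distribution. If $\star=\iid$, let $P$ be the $\pi$-mixture of the iid nulls with conditional densities $\varphi^*_{u(x)}$. If $\star=\cond$, give $O_t$ the conditional density $\widehat\varphi_t/e_{\widehat m_t}$ on active leaves, where $\widehat\varphi_t$ and $\widehat m_t$ are the predictive density and hit probability under $Q_\pi$. This density gives the hit probability $\tau$. On inactive leaves use $\varphi^*_{u_0(X_t)}$. The resulting law belongs to $\N_\cond$. In either case,
\[
\E_PE_n\leq1,\qquad P(T_\alpha<\infty)\leq\alpha.
\]

Let $\Lambda_t>0$ be the density of $Q_\pi$ relative to $P$ on the first $t$ pairs. Since $\pi$ is a product over leaves, $\Lambda_t$ is the product of $L_B$ over inactive leaves and of $U^\mix$ or $U^\cond$, respectively, over active leaves. Put $n_\pm=\lfloor n(1\pm1/\log n)\rfloor$. Proposition~\ref{prop:sum} applies along every sequence of sample sizes $t\in[n_-,n_+]$, and hence uniformly over this range. With Lemma~\ref{lem:dict}(b), it gives
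\[
n^{-\gamma}\log\frac{L^u_t}{\Lambda_t}\geq
\rho^{-\gamma}\Big\{\int_{\{|m(u_0)-\tau|\geq\delta\}}C^\star_{w_x,\eta_x}(\Theta_0)\,dx-2\Big\}-o(1)
\]
with overwhelming probability. By Theorem~\ref{thm:gauss}, we can fix $H'$ close to $H$, $\delta$ small, and $\rho$ large so that the limit of the right side exceeds $\beta'$. A union bound shows that
\begin{equation}\label{eq:hard}
\log L^u_t\geq\log\Lambda_t+\beta'n^\gamma\qquad\text{for all }n_-\leq t\leq n_+
\end{equation}
with overwhelming $Q_u$-probability, uniformly over the support of $\pi$.

Since $\E_{Q_\pi}(E_n/\Lambda_n)\leq1$, some $u$ in the support has $\E_{Q_u}(E_n/\Lambda_n)\leq1$. Under this law, $E_n\leq n\Lambda_n$ with probability at least $1-1/n$. Together with \eqref{eq:hard}, this proves (a).

For (b), take $n=\lfloor\log(1/\alpha)/I(u_0)\rfloor$ and $b=\log(1/\alpha)-2\log n$. Changing measure on each event $\{T_\alpha=t\}$ gives
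\[
Q_\pi(T_\alpha<\infty,\ \log\Lambda_{T_\alpha}\leq b)\leq\alpha e^b=n^{-2}.
\]
Choose $u$ in the support for which the same bound holds under $Q_u$. Let $T^\circ$ be the first time at which $\log L^u_t\geq b+\beta'n^\gamma$.

All candidate stakes at a given covariate differ by $O(\epsilon)$. By \eqref{eq:Ucond} and \eqref{eq:UA}, this implies $\log\Lambda_t\leq\log L^u_t+Kt\epsilon$. Also $I(u)=I(u_0)+O(\epsilon)$, and both $n\epsilon$ and $n^\gamma$ are $o(n/\log n)$. Hoeffding's inequality therefore shows that, with overwhelming probability, $\log\Lambda_t\leq b$ for all $t\leq n_-$ and $T^\circ\leq n_+$. It also gives $\E(T^\circ)^2=O(n^2)$.

Outside an event of probability $O(n^{-2})$, we now have $T_\alpha\geq T^\circ$. This is immediate if $T_\alpha>n_+$. Otherwise $\log\Lambda_{T_\alpha}>b$, so $T_\alpha>n_-$ and \eqref{eq:hard} applies at $T_\alpha$. By Cauchy--Schwarz, $\E T_\alpha\geq\E T^\circ-O(1)$. Wald's identity gives $I(u)\E T^\circ\geq b+\beta'n^\gamma$. Since $n\sim\log(1/\alpha)/I(u)$, this proves (b).
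\end{proof}

\begin{theorem}[Second-order converse]\label{thm:converse}
Let $(E_n)$ and $(T_\alpha)$ be valid for $\N_\star$. There is a meagre subset of $\Hc$ outside which every $u$ with $I(u)>0$ satisfies
\[
\limsup_{n\to\infty}\frac{\log L^u_n-\log E_n}{n^\gamma}\geq\Delta_\star(u)
\qquad Q_u\text{-almost surely}
\]
and
\[
\limsup_{\alpha\downarrow0}\frac{I(u)\,\E_{Q_u}T_\alpha-\log(1/\alpha)}{n_\alpha^\gamma}\geq\Delta_\star(u).
\]
In particular, \eqref{eq:upper} and \eqref{eq:uppertime} are equalities for all $u$ with $I(u)>0$ outside a meagre set.
\end{theorem}

\begin{proof}
By Fatou's lemma and lower semicontinuity of $\kappa$, the set $\Hc_\beta=\{\Delta_\star>\beta\}$ is open. For rational $\beta>0$ and an integer $l\geq2$, define
\begin{align*}
\Hc_{\beta,l}&=\{u\in\Hc_\beta:\ Q_u(\log(L^u_n/E_n)>\beta n^\gamma)>1-1/l\text{ for some }n\geq l\},\\
\Hc'_{\beta,l}&=\{u\in\Hc_\beta:\ I(u)\E_{Q_u}T_\alpha-\log(1/\alpha)>\beta n_\alpha^\gamma\text{ for some }\alpha<1/l\}.
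\end{align*}
The finite-sample densities, $L^u_n$, and $I(u)$ are continuous in $u$. Fatou's lemma shows that the displayed probability and $\E_{Q_u}T_\alpha=\sum_{t\geq0}Q_u(T_\alpha>t)$ are lower semicontinuous. Both sets are therefore open.

Lipschitz functions with $[u_0]_s<H$ are dense in $\Hc$. To see this, extend $u$ by nearest-point projection onto the cube, convolve with a smooth compactly supported probability density, and shrink slightly toward one of its values. Proposition~\ref{prop:hard} now shows that both sets are dense in $\Hc_\beta$. The union of their complements in $\Hc_\beta$, over all $\beta$ and $l$, is meagre.

Take $u$ outside this union and a rational $0<\beta<\Delta_\star(u)$. The events $\{\log(L^u_n/E_n)>\beta n^\gamma\}$ have probabilities with upper limit one, so almost surely infinitely many of them occur. The alarm inequality holds for arbitrarily small $\alpha$. Let $\beta\uparrow\Delta_\star(u)$.
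\end{proof}

When $d>2s$, the law of the iterated logarithm allows $nI(u)$ to replace $\log L^u_n$ in both theorems. The cost of learning is then larger than the sampling fluctuation of the oracle.

\section{Dependence, magnitudes, and ties}

The two sampling models have the same first-order rate. Their second-order terms separate as soon as the hit fails to carry all the Fisher information.

\begin{corollary}[The price of conditional validity]\label{cor:price}
Suppose that $\eta(v)<1$ whenever $m(v)\neq\tau$, and let $(E_n)$ and $(T_\alpha)$ be valid for $\N_\cond$. Outside a meagre set, every $u\in\Hc$ with $I(u)>0$ satisfies
\begin{align*}
\limsup_{n\to\infty}n^{-\gamma}\log(V^\iid_n/E_n)&\geq\Delta_\cond(u)-\Delta_\iid(u)>0
\qquad Q_u\text{-almost surely},\\
\limsup_{\alpha\downarrow0}n_\alpha^{-\gamma}\,\E_{Q_u}(T_\alpha-T^\iid_\alpha)&\geq\{\Delta_\cond(u)-\Delta_\iid(u)\}/I(u).
\end{align*}
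\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:converse} for $\N_\cond$ with Theorem~\ref{thm:attain} for $\N_\iid$. The difference of the constants is positive by Theorem~\ref{thm:gap}, since $S(u)$ is nonempty and open.
\end{proof}

\paragraph{Three signs and counts.}

The gap occurs within the assumptions of \citet[Theorem~8]{ullah}. Let $O$ take the values $-1,0,1$ with probabilities $v,b,1-b-v$, where the tie probability $0<b<\min(\tau,1-\tau)$ is fixed. For $v>\tau$,
\[
\eta(v)=\frac{1/v+1/(1-v)}{1/v+1/(1-b-v)}<1,
\]
and the other tail is symmetric. Corollary~\ref{cor:price} therefore gives sign-based evidence, valid for every iid null, that at a generic such alternative exceeds the tree mixture by a factor $\exp(cn^\gamma)$ infinitely often. The corollary also covers Poisson counts with a fixed nonnegative integer forecast, since the Poisson score is not a function of the hit.

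\paragraph{Continuous residuals.}

For residuals distributed as $N(v,1)$, we have $\I=1$ and $\eta(v)=\Phi'(v)^2/\{\Phi(v)\Phi(-v)\}<1$. Recording only the sign gives a Bernoulli family with Fisher information $\eta(v)$, all of which is carried by the hit. Apply Theorems~\ref{thm:attain} and~\ref{thm:converse} to both families. The optimal coefficients of $(H^2f)^\gamma$ in \eqref{eq:Delta} are
\[
\underbrace{\kappa(\eta)}_{\text{residuals, iid null}}
\quad<\quad
\underbrace{\eta\,\kappa(1)}_{\text{residuals, conditional null}}
\quad<\quad
\underbrace{\eta^\gamma\kappa(1)}_{\text{signs, either null}}.
\]
Magnitudes thus improve the audit through the choice of stakes, although every payoff depends only on a sign. For small errors in a median forecast, $\eta$ is close to $2/\pi$.

Finally, a sign-based audit can dispense with the working family. The next bound covers the H\"older alternatives of \citet[Proposition~9]{ullah} with $s<1$ and a positive continuous covariate density. The tie probability may vary with the covariate or vanish.

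\begin{corollary}[An audit without a working family]\label{cor:free}
There is a sign-based nonnegative supermartingale $W$ under \eqref{eq:null}, starting at one and depending only on $\tau$ and $d$, with the following property. Suppose that the pairs are iid with covariate density $f$, and that $a(x)=\Pp(O<0\mid X=x)$ and $c(x)=\Pp(O>0\mid X=x)$ take values in $(0,1)$, with $[a]_s,[c]_s\leq H$. Let $m_x$ be the point of $[a(x),1-c(x)]$ nearest $\tau$, and put $L_n=\prod_{t\leq n}e_{m_{X_t}}(O_t)$. Then, almost surely,
\[
\limsup_{n\to\infty}\frac{\log L_n-\log W_n}{n^\gamma}
\leq\kappa(1)\int_{\{m_x\neq\tau\}}\Big\{\frac{H^2f(x)}{m_x(1-m_x)}\Big\}^\gamma dx.
\]
\end{corollary}

\begin{proof}
Construct $W^\cond$ separately for the observations $-\ind\{O_t<0\}$ and $\ind\{O_t>0\}$, each with its Bernoulli family, and let $W$ be the product. Both sequences inherit \eqref{eq:null}. The two one-step ratios are nondecreasing affine functions of the indicators of disjoint events. Their conditional covariance is therefore nonpositive, and their product has conditional mean at most one.

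The two oracle capitals multiply to $L_n$, and $\eta=1$ in both families. Apply \eqref{eq:tail} and Borel--Cantelli to each, and add the integrals over the disjoint sets $\{a>\tau\}$ and $\{c>1-\tau\}$.
\end{proof}

For outcomes without ties, Theorem~\ref{thm:converse} applied to the two-point family shows that no sign-based evidence improves on this constant outside a meagre set.

\section{Discussion}

At first order it makes no difference, in the models studied here, whether an audit keeps the residual magnitudes or guards against dependent nulls. At second order both choices matter. A conditionally valid audit pays the fraction $\eta$ of the information needed to learn the alternative from the full observations. An audit for iid nulls pays only for the information that the hits add to the remaining part of the sample. In both cases the cost arises only on the covariate region where the forecast is wrong.

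The results have several limits. They assume $0<s<1$, a positive continuous covariate density, and, apart from Corollary~\ref{cor:free}, a specified one-parameter family. A mixture over countably many families adds only a constant to the cost, but we do not treat a fully unknown residual shape or drifting alternatives. The converse at a fixed alternative concerns upper limits and excludes a meagre set, while Proposition~\ref{prop:hard} is the statement available at every large sample size. The mixtures are benchmarks whose finite-sample performance we have not studied. Evaluating $\kappa$ numerically and finding small dictionaries that nearly attain it would be the next steps toward a practical audit.

\begin{thebibliography}{99}

\bibitem[Agrawal et al.(2026)]{agrawal}
Agrawal, S., Ram, A., and Ramdas, A. (2026).
On stopping times of power-one sequential tests: Tight lower and upper bounds.
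Preprint, arXiv:2504.19952v2.

\bibitem[Antonov et al.(2026)]{antonov}
Antonov, I., Mukherjee, S., Pibernik, R., and Choe, Y. J. (2026).
Bet on features: Anytime-valid and feature-aware auditing of conditional quantile forecasters.
Preprint, arXiv:2607.11653.

\bibitem[Bilodeau et al.(2023)]{bilodeau}
Bilodeau, B., Foster, D. J., and Roy, D. M. (2023).
Minimax rates for conditional density estimation via empirical entropy.
\emph{Annals of Statistics}, 51(2), 762--790.

\bibitem[Clarke and Barron(1990)]{clarke}
Clarke, B. S. and Barron, A. R. (1990).
Information-theoretic asymptotics of Bayes methods.
\emph{IEEE Transactions on Information Theory}, 36(3), 453--471.

\bibitem[Clerico(2026)]{clerico}
Clerico, E. (2026).
Sequential testing of conditionally constrained hypotheses.
Preprint, arXiv:2606.06769.

\bibitem[Degenne and Serr\'e(2026)]{degenne}
Degenne, R. and Serr\'e, G. (2026).
The optimal rates of sequential testing and bandit identification.
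Preprint, arXiv:2612.05673.

\bibitem[Fraysse(2009)]{fraysse}
Fraysse, A. (2009).
Why minimax is not that pessimistic.
arXiv:0902.3311.

\bibitem[Gallager(1968)]{gallager}
Gallager, R. G. (1968).
\emph{Information Theory and Reliable Communication}. Wiley.

\bibitem[Gr\"unwald et al.(2024)]{grunwald}
Gr\"unwald, P., de Heide, R., and Koolen, W. M. (2024).
Safe testing.
\emph{Journal of the Royal Statistical Society Series B}, 86(5), 1091--1128.

\bibitem[Guo et al.(2005)]{guo}
Guo, D., Shamai, S., and Verd\'u, S. (2005).
Mutual information and minimum mean-square error in Gaussian channels.
\emph{IEEE Transactions on Information Theory}, 51(4), 1261--1282.

\bibitem[Hao and Gr\"unwald(2024)]{hao}
Hao, Y. and Gr\"unwald, P. (2024).
E-values for exponential families: The general case.
Preprint, arXiv:2409.11134.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kt}
Kolmogorov, A. N. and Tikhomirov, V. M. (1959).
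$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Matematicheskikh Nauk}, 14(2), 3--86.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
Lattimore, T. and Szepesv\'ari, C. (2020).
\emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Mourtada(2023)]{mourtada}
Mourtada, J. (2023).
Universal coding, intrinsic volumes, and metric complexity.
arXiv:2303.07279.

\bibitem[Pollak and Siegmund(1975)]{pollak}
Pollak, M. and Siegmund, D. (1975).
Approximations to the expected sample size of certain sequential tests.
\emph{Annals of Statistics}, 3(6), 1267--1282.

\bibitem[Ram and Ramdas(2026)]{ram}
Ram, A. and Ramdas, A. (2026).
The optimal betting wealth growth rate.
Preprint, arXiv:2604.25280.

\bibitem[Ramdas et al.(2022)]{ramdas}
Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. M. (2022).
Testing exchangeability: Fork-convexity, supermartingales and e-processes.
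\emph{International Journal of Approximate Reasoning}, 141, 83--109.

\bibitem[Ullah(2026)]{ullah}
Ullah, A. (2026).
Multiscale sequential auditing of quantile regression with point masses.
Preprint, arXiv:2610.16000.

\bibitem[Wyner(1975)]{wyner}
Wyner, A. D. (1975).
The wire-tap channel.
\emph{Bell System Technical Journal}, 54(8), 1355--1387.

\bibitem[Xu and Liang(2010)]{xu}
Xu, X. and Liang, F. (2010).
Asymptotic minimax risk of predictive density estimation for non-parametric regression.
\emph{Bernoulli}, 16(2), 543--560.

\bibitem[Yang and Barron(1999)]{yang}
Yang, Y. and Barron, A. (1999).
Information-theoretic determination of minimax rates of convergence.
\emph{Annals of Statistics}, 27(5), 1564--1599.

\bibitem[Zador(1982)]{zador}
Zador, P. L. (1982).
Asymptotic quantization error of continuous signals and the quantization dimension.
\emph{IEEE Transactions on Information Theory}, 28(2), 139--149.

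\end{thebibliography}
\end{document}
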